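# Differentially private low rank approximation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapralov and Talwar showed that a positive semidefinite $d\times d$ matrix can be approximated in spectral norm by a rank-$k$ matrix, in polynomial time and with $(\epsilon,0)$-differential privacy. Their proof has two difficult parts: sampling from the exponential mechanism on the sphere, and tracking the spectrum through $k$ approximate deflations.

We replace both parts by short elementary arguments. For sampling, we choose the tuning parameter of a known rejection sampler uniformly at random. A one-variable integral then bounds the running time, and the same bound implies utility. For rank $k$, we release $k$ rows and columns of the matrix in a privately chosen basis and take the positive part. The guarantee also improves: error $\lambda_{k+1}+\delta\lambda_1$ is reached once $\lambda_1\ge 28dk^2/(\epsilon\delta)$, where the original threshold has order $dk^3/(\epsilon\delta^6)$.

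## 1 Introduction

A data set is often summarized by a low rank approximation to its covariance matrix $A=\sum_u x_ux_u^T$. When the vectors $x_u$ describe people, the summary should reveal little about any one of them. If $\|x_u\|\le1$, one person moves $A$ by at most $1$ in spectral norm, so we ask for differential privacy with respect to all changes of that size.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $A$. Without privacy, the best unit vector has $v^TAv=\lambda_1$ and the best rank-$k$ approximation has spectral error $\lambda_{k+1}$. How large must $\lambda_1$ be for an efficient private algorithm to come within $\delta\lambda_1$ of these values? Kapralov and Talwar [9, Theorems 1.1 and 1.2] proved that $\lambda_1\ge Cd\log(1/\delta)/(\epsilon\delta)$ suffices for the first task (for $\delta$ bounded away from $1$), and that $\lambda_1\ge C_1dk^3/(\epsilon\delta^6)$ suffices for the second.

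**Our results.** We prove both theorems under weaker hypotheses. Beyond calculus and linear algebra, we use only composition and post-processing of private algorithms.

**Rank-1 approximation.** The exponential mechanism [13] draws a unit vector $v$ with density proportional to $e^{(\epsilon/2)v^TAv}$.

**Theorem 1.1.** *The exponential mechanism is $\epsilon$-differentially private, and for every symmetric $d\times d$ matrix $A$ its output satisfies*
$$\mathbf E[v^TAv]\ge\lambda_1-5d/\epsilon .$$
*In particular, $\mathbf E[v^TAv]\ge(1-\delta)\lambda_1$ whenever $\lambda_1\ge5d/(\epsilon\delta)$. The mechanism can be sampled exactly in expected time $\mathrm{poly}(d)$.*

**Rank-$k$ approximation.** Let $1\le k\le d$, and put $\lambda_{d+1}=0$.

**Theorem 1.2.** *There is an $\epsilon$-differentially private algorithm with expected running time $\mathrm{poly}(d)$ that, given a positive semidefinite (psd) matrix $A$, outputs a psd matrix $A_k$ of rank at most $k$ with*
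$$\mathbf E\|A-A_k\|\le\lambda_{k+1}+18dk^2/\epsilon .$$
*Moreover, for every $\tau\ge0$, with probability at least $1-e^{-\tau}$,*
$$\|A-A_k\|\le\lambda_{k+1}+(18dk^2+10k\tau)/\epsilon .$$

Taking $\tau=dk$ gives error at most $\lambda_{k+1}+\delta\lambda_1$ whenever $\lambda_1\ge28dk^2/(\epsilon\delta)$. Under the hypothesis of [9], with $C_1=28$ and $\delta\le1$, the same error bound fails with probability at most $e^{-dk^2/\delta^5}$. Section 5 also gives versions of both algorithms whose *worst-case* time is polynomial in the same parameters as in [9].

**Related work.** Chaudhuri, Sarwate and Sinha [2] proposed the exponential mechanism for this problem independently of [9]. The noisy power method of Hardt and Price [5] is a simple alternative, but its low rank guarantee is stated for outputs of rank $2k$ and loses logarithmic factors in $d$. The papers [11, 12] sample a whole subspace at once, using more elaborate algorithms on complex unitary orbits, and treat other error measures.

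**Comparison to [4, 10, 14].** In statistics the distribution to be sampled is called the Bingham distribution. The sampler in [9] estimates volumes of non-convex level sets by a dynamic program. Ge, Lee, Lu and Risteski [4] gave a simpler, exact sampler. They approximate the density by a polynomial, integrate it using a moment recurrence, and invert marginal distribution functions one coordinate at a time.

The simplest algorithm is the rejection sampler of Kent, Ganeiber and Mardia [10], and our proposal family and acceptance rule are theirs. Power [14] recently proved that, when optimally tuned, it needs $O(\sqrt d)$ trials in expectation. His proof rests on two substantial theorems: the Székely–Bakirov comparison for Gaussian quadratic forms and the Latała–Oleszkiewicz S-inequality. Our randomly tuned version has the weaker bound $O(d^2)$, which is enough here. Its proof (Lemma 3.2) takes a few lines and cites nothing.

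**Comparison to [1, 8].** Amin et al. [1] run the exponential mechanism on successive orthogonal complements, as we do, and bound the Frobenius error in covariance estimation. Jambulapati et al. [8] use interlacing to show that this kind of deflation preserves approximation guarantees for the captured variance. Lemma 4.1 is their observation combined with Ky Fan's inequality. Finding a subspace privately and then releasing a noisy projection is the approach of Hardt and Roth [6], and taking positive parts is common in matrix sketching [15].

The steps we have not seen elsewhere are the random tuning, the derivation of utility from it, and Lemma 4.2. That lemma can be viewed as a substitute for the Nyström approximation that tolerates noise.

**Techniques.** The sampler of [10] transforms a uniform unit vector $u$ by a matrix that depends on a shift $s$. Fixing the best $s$ and averaging over $u$ leads to a delicate question about weighted sums of $\chi^2$ variables. We fix $u$ and average over $s$. Every $u$ has a shift at which acceptance is certain, and slightly smaller shifts are nearly as good. Utility then needs no estimate for spherical caps: a trial accepts a bad vector with exponentially small probability, and accepts some vector with probability $\Omega(1/d^2)$.

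For rank $k$ we do not follow the spectrum from step to step. One trace inequality shows that $A$ is small on the orthogonal complement of the sampled vectors. Replacing that block of $A$ by zero leaves a matrix with at most $k$ positive eigenvalues. This stays true when noise is added to its other entries.

**Open problems.** The lower bound on the threshold in [9], which we do not revisit, has order $k(d-k)/\epsilon$ for small constant $\delta$. For $k\le d/2$, Theorem 1.2 exceeds it by a factor of order $k$. We do not know whether an equally simple algorithm closes this gap.

**Organization.** Section 2 fixes notation. Sections 3 and 4 prove privacy and utility for rank $1$ and rank $k$. Section 5 bounds the running time.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Densities on the unit sphere $\mathbb S^{d-1}$ are relative to the uniform probability measure. A symmetric matrix $C$ splits as $C=C_+-C_-$, where $C_+$ is obtained by setting the negative eigenvalues to zero. Both $C_+$ and $C_-$ are psd.

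**Definition 2.1.** *A randomized algorithm $\mathcal M$ is $\epsilon$-differentially private if $\mathbf{Pr}[\mathcal M(A)\in S]\le e^\epsilon\,\mathbf{Pr}[\mathcal M(A')\in S]$ for all measurable $S$ and all symmetric $A,A'$ with $\|A-A'\|\le1$.*

We use two basic properties [3]. Suppose that algorithms are run in sequence, and the $i$-th is $\epsilon_i$-differentially private for every fixed value of the earlier outputs. Then the sequence of outputs is $(\sum_i\epsilon_i)$-differentially private. Also, applying a fixed function to an output preserves its privacy guarantee.

**Fact 2.2.** *Let $A$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.*

1. *(Courant–Fischer) Every subspace of codimension $i-1$ contains a unit vector $x$ with $x^TAx\ge\lambda_i$.*
2. *(Ky Fan) If $w_1,\dots,w_j$ are orthonormal, then $\sum_{i\le j}w_i^TAw_i\le\sum_{i\le j}\lambda_i$.*

Indeed, the subspace in (1) meets the span of the top $i$ eigenvectors nontrivially. The left side of (2), expanded in an eigenbasis, is $\sum_lc_l\lambda_l$ with $0\le c_l\le1$ and $\sum_lc_l=j$.

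**Model of computation.** As in [4, 14], we count operations on real numbers, including elementary functions and draws of uniform and Gaussian variables. Diagonalizing a symmetric matrix counts as a polynomial time step. We do not analyze roundoff, which [9] discusses for its own sampler.

## 3 Rank-1 approximation

For a symmetric matrix $A$ and $\theta>0$, define the probability density
$$f_{A,\theta}(x)\propto e^{\theta x^TAx},\qquad x\in\mathbb S^{d-1}.$$
A change of norm at most $1$ in $A$ changes both $e^{\theta x^TAx}$ and its integral by a factor in $[e^{-\theta},e^\theta]$. Hence a sample from $f_{A,\theta}$ is $2\theta$-differentially private.

We study this density through the following experiment. Let
$$B=\frac{2\theta}{d}(\lambda_1I-A),$$
and denote its eigenvalues by $0=b_1\le\dots\le b_d$.

> **Algorithm 1** TRIAL$(A,\theta)$
>
> 1. Draw $s\in(0,1)$ and $u\in\mathbb S^{d-1}$ uniformly and independently.
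> 2. Set $y=(B+sI)^{-1/2}u$, $\ x=y/\|y\|$ and $t=1/\|y\|^2$.
> 3. Accept $x$ with probability $(te^{1-t})^{d/2}$.

Step 3 is valid because $te^{1-t}\le1$. Since $y^T(B+sI)y=1$, we have $t=x^T(B+sI)x$, that is,
$$\frac{d}{2}\,t=\theta(\lambda_1-x^TAx)+\frac{d}{2}\,s. \tag{3.1}$$

**Lemma 3.1.** *Conditioned on acceptance, $x$ has density $f_{A,\theta}$.*

*Proof.* Fix $s$ and let $M=B+sI$. As $u$ is distributed like the direction of a standard Gaussian vector, $x$ is distributed like the direction of a Gaussian vector with covariance $M^{-1}$. In polar coordinates, the density of $x$ is therefore proportional to
$$\int_0^\infty r^{d-1}e^{-r^2x^TMx/2}\,\mathrm dr\ \propto\ (x^TMx)^{-d/2}=t^{-d/2}.$$
Multiplying by the acceptance probability cancels the power of $t$. By (3.1), what remains is $c(s)e^{\theta x^TAx}$, where $c(s)$ does not depend on $x$. Now integrate over $s$. ∎

**Lemma 3.2.** *A trial accepts with probability $p\ge\dfrac{2}{d(d+2)}$.*

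*Proof.* This time fix $u$, written in an eigenbasis of $B$. Almost surely $u_1\ne0$. We have $1/t=h(s)$, where
$$h(s)=\sum_{i=1}^d\frac{u_i^2}{b_i+s}.$$
Since $b_1=0$ and all $b_i\ge0$, we have $u_1^2/s\le h(s)\le1/s$. By continuity, $h(s_0)=1$ for some $s_0\in[u_1^2,1]$.

The function $h(s)$ is decreasing, while $s\,h(s)$ is nondecreasing. So for $s\le s_0$ we have $s/s_0\le t\le1$, and the acceptance probability is at least $t^{d/2}\ge(s/s_0)^{d/2}$. Thus
$$\mathbf{Pr}[\text{accept}\mid u]\ge\int_0^{s_0}(s/s_0)^{d/2}\,\mathrm ds=\frac{2s_0}{d+2}\ge\frac{2u_1^2}{d+2}.$$
Finally, $\mathbf E[u_1^2]=1/d$. ∎

**Lemma 3.3.** *If $v$ has density $f_{A,\theta}$, then $\mathbf E\big[e^{(\theta/2)(\lambda_1-v^TAv)}\big]\le3^d$.*

*Proof.* By Lemma 3.1 and (3.1), the expectation is at most
$$\mathbf E\big[e^{td/4}\mid\text{accept}\big]=\frac1p\,\mathbf E\big[(te^{1-t/2})^{d/2}\big]\le\frac{2^{d/2}}p,$$
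because $te^{1-t/2}\le2$. Lemma 3.2 gives $1/p\le d(d+2)/2\le2^d$, and $2^{3/2}<3$. ∎

By Jensen's inequality, $\mathbf E[\lambda_1-v^TAv]\le(2\ln3)d/\theta$. Setting $\theta=\epsilon/2$ proves the privacy and utility claims of Theorem 1.1.

## 4 Rank-$k$ approximation

Given orthonormal vectors $v_1,\dots,v_k$, write
$$P=\sum_{i=1}^kv_iv_i^T,\qquad Q=I-P,\qquad L=\{X\text{ symmetric}:QXQ=0\}.$$
In an orthonormal basis that begins with $v_1,\dots,v_k$, the space $L$ consists of the symmetric matrices supported on the first $k$ rows and columns. Its dimension $m$ is at most $dk$, and it contains $A-QAQ$.

> **Algorithm 2** RANK-$k$$(A,\epsilon)$
>
> 1. Set $\theta=\epsilon/(5k)$.
> 2. For $i=1,\dots,k$:
>    - From $v_1,\dots,v_{i-1}$ alone, compute a matrix $U_i$ whose columns form an orthonormal basis of their orthogonal complement.
>    - Draw $x_i\in\mathbb S^{d-i}$ with density $f_{U_i^TAU_i,\,\theta}$, and set $v_i=U_ix_i$.
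> 3. Draw $N\in L$ with density proportional to $e^{-2\theta\|N\|_F}$.
> 4. Return $A_k=(A-QAQ+N)_+$.

Step 3 is the Euclidean case of the $K$-norm mechanism [7]. In polar coordinates, $N$ has a uniform direction in $L$ and an independent length with density proportional to $r^{m-1}e^{-2\theta r}$. So $\|N\|_F$ is distributed as a sum of $m$ independent exponential variables of rate $2\theta$. This shows how to sample $N$, and it gives
$$\mathbf E\big[e^{\theta\|N\|_F}\mid v_1,\dots,v_k\big]=2^m\le2^{dk}. \tag{4.1}$$

Let $\Delta_i=\lambda_1(U_i^TAU_i)-v_i^TAv_i$ be the loss in round $i$. The next two lemmas are deterministic.

**Lemma 4.1.** *If $A$ is psd, then $\|QAQ\|\le\lambda_{k+1}+\sum_{i=1}^k\Delta_i$.*

*Proof.* We may assume $k<d$, since otherwise $Q=0$. As $A$ is psd, there is a unit vector $w$ in the range of $Q$ with $w^TAw=\|QAQ\|$. Fact 2.2(1) gives $v_i^TAv_i\ge\lambda_i-\Delta_i$. Applying Fact 2.2(2) to $v_1,\dots,v_k,w$, we obtain
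$$\|QAQ\|+\sum_{i=1}^k(\lambda_i-\Delta_i)\le\sum_{i=1}^{k+1}\lambda_i. \qquad∎$$

**Lemma 4.2.** *Let $A$ be psd, let $N\in L$, and put $C=A-QAQ+N$. Then $C_+$ has rank at most $k$, and*
$$\|A-C_+\|\le\|QAQ\|+2\|N\|.$$

*Proof.* The quadratic form of $C$ vanishes on the range of $Q$, which has codimension $k$. It is positive definite on the range of $C_+$. The two ranges therefore meet only in $0$, so $C_+$ has rank at most $k$.

Let $\mu=\|QAQ\|+\|N\|$. Since $A$ is psd, $C\succeq-\mu I$. Thus both $C_-$ and $QAQ$ lie between $0$ and $\mu I$ in the psd order, and their difference has norm at most $\mu$. The bound follows from
$$A-C_+=(QAQ-C_-)-N. \qquad∎$$

We now prove the privacy and utility claims of Theorem 1.2.

**Privacy.** Let $D$ be symmetric with $\|D\|\le1$. Given the earlier vectors, round $i$ is $2\theta$-differentially private, because $\|U_i^TDU_i\|\le1$. Given all $k$ vectors, replacing $A$ by $A+D$ translates $A-QAQ$ within $L$ by
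$$D-QDQ=DP+PDQ.$$
The two terms on the right are orthogonal in the Frobenius inner product, and each has Frobenius norm at most $\sqrt k$. By the triangle inequality, the density of $A-QAQ+N$ changes by a factor of at most $e^{2\theta\sqrt{2k}}\le e^{3\theta k}$. Step 4 is post-processing, so the total privacy parameter is at most $2\theta k+3\theta k=\epsilon$.

**Utility.** By Lemmas 4.1 and 4.2, $A_k$ has rank at most $k$ and
$$Z:=\|A-A_k\|-\lambda_{k+1}\le\sum_{i=1}^k\Delta_i+2\|N\|_F.$$
Lemma 3.3, applied in dimension $d-i+1$, gives $\mathbf E[e^{\theta\Delta_i/2}\mid v_1,\dots,v_{i-1}]\le3^d$. Combining these bounds with (4.1) by successive conditioning,
$$\mathbf E\big[e^{\epsilon Z/(10k)}\big]=\mathbf E\big[e^{\theta Z/2}\big]\le3^{dk}\,2^{dk}\le e^{1.8dk}.$$
Jensen's inequality yields $\mathbf E[Z]\le18dk^2/\epsilon$. Markov's inequality yields $\mathbf{Pr}[Z>(18dk^2+10k\tau)/\epsilon]\le e^{-\tau}$.

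## 5 Implementing the exponential mechanism

To sample from $f_{A,\theta}$, diagonalize $A$ and repeat Algorithm 1 until it accepts. The sample is exact by Lemma 3.1. A trial costs $O(d)$ operations in the eigenbasis, and by Lemma 3.2 the expected number of trials is at most $d(d+2)/2$. So one sample costs one diagonalization and $O(d^3)$ further operations in expectation. Algorithm 2 costs $k+1$ diagonalizations and $O(kd^3)$ further operations in expectation. This completes the proofs of Theorems 1.1 and 1.2. ∎

**Worst-case time.** The sampler of [9] matches the target density up to a pointwise factor, in time polynomial in $d$, $\lambda_1-\lambda_d$ and $1/\epsilon$. Stopping our loop early gives a guarantee of this form.

**Lemma 5.1.** *Let $0<\gamma<1$. Run at most*
$$T=\left\lceil\frac{d(d+2)}2\Big(\theta(\lambda_1-\lambda_d)+\ln\frac1\gamma\Big)\right\rceil$$
*trials and return the first accepted vector, or a uniform unit vector if none is accepted. The output density $g$ satisfies $(1-\gamma)f_{A,\theta}\le g\le(1+\gamma)f_{A,\theta}$.*

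*Proof.* We have $g=(1-q)f_{A,\theta}+q$, where $q=(1-p)^T\le\gamma e^{-\theta(\lambda_1-\lambda_d)}$ by Lemma 3.2. In particular $q\le\gamma$, which gives the lower bound. Since $f_{A,\theta}\ge e^{-\theta(\lambda_1-\lambda_d)}$ everywhere, we also have $q\le\gamma f_{A,\theta}$, which gives the upper bound. ∎

Take $\gamma=\theta/(1+\theta)$, so that $1-\gamma\ge e^{-\theta}$ and $1+\gamma\le\min\{2,e^\theta\}$. The stopped sampler is then $4\theta$-differentially private, and it satisfies Lemma 3.3 with $2\cdot3^d$ in place of $3^d$.

Use it with $\theta=\epsilon/4$ in Section 3 and $\theta=\epsilon/(7k)$ in Section 4. The same proofs give $\epsilon$-differential privacy and the same utility bounds, up to absolute constants. The eigenvalues of each $U_i^TAU_i$ lie in $[\lambda_d,\lambda_1]$, so both algorithms now always halt in time polynomial in $d$, $\epsilon(\lambda_1-\lambda_d)$ and $\log(1+1/\epsilon)$.

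## References

[1] K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Differentially private covariance estimation. *NeurIPS*, 2019.

[2] K. Chaudhuri, A. Sarwate, and K. Sinha. A near-optimal algorithm for differentially-private principal components. *JMLR*, 14:2905–2943, 2013.

[3] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[4] R. Ge, H. Lee, J. Lu, and A. Risteski. Efficient sampling from the Bingham distribution. *ALT*, 2021. arXiv:2010.00137.

[5] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014. arXiv:1311.2495.

[6] M. Hardt and A. Roth. Beating randomized response on incoherent matrices. *STOC*, 2012.

[7] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[8] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, and K. Tian. Black-box $k$-to-1-PCA reductions: theory and applications. *COLT*, 2024. arXiv:2403.03905.

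[9] M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.

[10] J. T. Kent, A. M. Ganeiber, and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics*, 27(2):291–301, 2018.

[11] J. Leake, C. McSwiggen, and N. K. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *STOC*, 2021. arXiv:2011.05417.

[12] O. Mangoubi, Y. Wu, S. Kale, A. Thakurta, and N. K. Vishnoi. Private matrix approximation and geometry of unitary orbits. *COLT*, 2022. arXiv:2207.02794.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] S. Power. A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026.

[15] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications*, 38(4), 2017. arXiv:1609.00048.
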